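\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{mdframed}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{\gamma}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lam}{\Lambda_{\text{stab-nc}}}

\title{Bounding the Error of Gradient Rollback\\ with a Single Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient rollback estimates what a model would predict without one of its training examples by subtracting the parameter updates that the example caused. Lawrence, Sztyler, and Niepert showed that the expected error of this estimate lies strictly below a standard stability bound for non-convex stochastic gradient descent. Their proof conditions on a burn-in period, compares two coupled recurrences, and optimizes the length of the burn-in.

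We give a short, self-contained proof that needs none of these steps. One deterministic recurrence bounds the error by a sum with a term for each visit to the example. Capping each term at one and taking expectations gives the theorem, with a slightly smaller constant. The only probabilistic fact used is that each step draws the example with probability $1/n$, so the same proof covers shuffling and sampling with replacement.
\end{abstract}

\section{Introduction}

A prediction can be explained by naming the training examples whose removal would change it most. Retraining once per example is rarely affordable, so these changes have to be estimated. \emph{Gradient rollback} (GR), due to \citet{lawrence}, records the updates that each example causes during stochastic gradient descent (SGD) and undoes them at test time. The main theorem of that paper (its Theorem~2) states that the expected error of GR is strictly less than
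\begin{equation}\label{eq:lambda}
\Lam=\frac{1+1/(\beta c)}{n-1}\,(cL^2)^{\frac{1}{\beta c+1}}\,T^{\frac{\beta c}{\beta c+1}},
\end{equation}
the leave-one-out version of the stability bound of \citet{hardt}. Here $n$ is the number of examples, $T$ is the number of steps, the step sizes are at most $c/t$, and the function is $[0,1]$-valued, $L$-Lipschitz, and $\beta$-smooth.

We prove this theorem from two observations. First, the difference between the original and the retrained run traces a path in parameter space, and rollback only deletes coordinates from some steps of this path. The length of the path therefore bounds the parameter error of GR, and it obeys a one-line recurrence. Second, the error of a $[0,1]$-valued function is at most one, so each visit to the removed example can be charged at most one. The expected total charge is bounded by an elementary integral, which gives $\frac{n-1}{n}\Lam$.

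The proof takes less than a page (Appendix~\ref{app:main}) and invokes no earlier result on stability. The Related Work section says which of its ingredients are borrowed.

\section{Neural Matrix Factorization}

The training set $\D$ consists of $n\ge2$ triples $d=(s,r,o)$, each made of two entities and a relation type. A parameter vector $\w\in\Omega\subseteq\mathbb{R}^m$ lists an embedding for every entity and relation type, and $\w[d]$ denotes the coordinates that belong to the elements of $d$. Each triple has a differentiable function $f(\cdot;d)$ on $\Omega$, such as a loss. All norms are Euclidean, and $L,\beta,c>0$.

\begin{definition}
A function $f$ is \emph{$L$-Lipschitz} if $\norm{\nabla f(u)}\le L$ and $|f(u)-f(v)|\le L\norm{u-v}$ for all $u,v\in\Omega$. It is \emph{$\beta$-smooth} if $\norm{\nabla f(u)-\nabla f(v)}\le\beta\norm{u-v}$ for all $u,v\in\Omega$.
\end{definition}

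SGD visits triples $d_1,\dots,d_T\in\D$ with step sizes $\alpha_1,\dots,\alpha_T\ge0$. We assume only that each $d_t$ is uniformly distributed on $\D$, and we allow any dependence between steps. This includes cycling through one random permutation (the scheme of Lawrence et al.), reshuffling in every epoch, and sampling with replacement.

\section{Gradient Rollback for Matrix Factorization}

Fix $d'\in\D$. Let $I_t=1$ if $d_t=d'$ and $I_t=0$ otherwise, so that $\EX I_t=1/n$. The runs on $\D$ and on $\D-\{d'\}$ are coupled as in \citet{lawrence}: they share the initial point $\w_0=\w'_0$ and the schedule, and the second run stands still whenever $d'$ is drawn. Thus
\begin{equation}\label{eq:sgd}
\w_t=\w_{t-1}-\alpha_t\nabla f(\w_{t-1};d_t),\qquad
\w'_t=\w'_{t-1}-(1-I_t)\,\alpha_t\nabla f(\w'_{t-1};d_t).
\end{equation}
For a test triple $d$, GR estimates $f(\w'_T;d)$ by $f(\w_T-\g;d)$, where
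\begin{equation}\label{eq:gamma}
\g=P\sum_{t=1}^T I_t\,(\w_t-\w_{t-1})
\end{equation}
and $P$ is a \emph{coordinate projection}, that is, it keeps some coordinates and sets the others to zero. GR stores updates on $\w[d']$ and reads them on $\w[d]$. Keeping the coordinates common to both gives the vector written $\g_{[d',\w_T(d)]}$ by Lawrence et al. The choice $P=\mathrm{Id}$ undoes the recorded updates in full. We treat every $P$ at once. As in the original statement, the points at which $f$ is evaluated, namely the iterates and $\w_T-\g$, are understood to lie in $\Omega$.

\subsection{Approximation Error of Gradient Rollback}

Write $q=\beta c$. The argument can be summarized as follows.

\begin{mdframed}
\emph{A visit to $d'$ at step $t$ adds at most $\min\{1,\,cL^2T^q/t^{q+1}\}$ to the bound on the error of gradient rollback, and it occurs with probability $1/n$. Summing over $t$ gives less than $\Lam$.}
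\end{mdframed}

We begin with a deterministic bound on the parameters. Proofs are given in the appendix.

\begin{lemma}\label{lem:path}
Let $f(\cdot;d)$ be $L$-Lipschitz and $\beta$-smooth for every triple $d$, and let $\alpha_t\le c/t$. For every sequence $d_1,\dots,d_T$ and every coordinate projection $P$,
\[
\norm{\w_T-\g-\w'_T}\le\sum_{t=1}^T I_t\,\frac{cL}{t}\Big(\frac Tt\Big)^{q}.
\]
\end{lemma}

Capping the terms of this sum and averaging over the schedule yields the main result.

\begin{theorem}\label{thm:main}
Let $f(\cdot;d)$ be $[0,1]$-valued, $L$-Lipschitz, and $\beta$-smooth for every triple $d$. Run SGD on $\D$ and $\D-\{d'\}$ as in \eqref{eq:sgd} for $T\ge1$ steps with $\alpha_t\le c/t$. For every triple $d$ and every coordinate projection $P$,
\[
\EX\big|f(\w_T-\g;d)-f(\w'_T;d)\big|\;\le\;\frac{n-1}{n}\,\Lam\;<\;\Lam .
\]
\end{theorem}

With $\g=\g_{[d',\w_T(d)]}$, this is Theorem~2 of \citet{lawrence}. Two of its hypotheses are not needed: the step sizes need not be monotone, and $d$ need not share an element with $d'$. With $P=0$, we obtain their Theorem~1, the stability bound, at no extra cost. The trained and the evaluated function may also differ. The proof uses only the two gradient bounds for the former, and only the range and the Lipschitz inequality for the latter.

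\subsection{The Gain from Rolling Back}

Since Theorem~\ref{thm:main} also holds for $P=0$, it does not measure what rollback gains over doing nothing. The same recurrence does measure this. The next statement is a by-product and plays no part in the proof of the theorem.

\begin{proposition}\label{prop:gain}
In the setting of Theorem~\ref{thm:main}, if $P=\mathrm{Id}$, then
\[
\EX\big|f(\w_T-\g;d)-f(\w'_T;d)\big|\le\frac1n\sum_{t=1}^T\min\Big\{1,\ \frac{cL^2}{t}\Big[\Big(\frac Tt\Big)^{q}-1\Big]\Big\}.
\]
\end{proposition}

The term $-1$ is the gain: rollback removes each update and leaves only its later amplification. In particular, the bound tends to zero as $\beta\to0$ with $c,L,T$ fixed. It also applies to $\g_{[d',\w_T(d)]}$ when each $f(\w;d)$ depends only on $\w[d]$, because the estimate then equals the one for $P=\mathrm{Id}$.

\section{Related Work}

Uniform stability was introduced by \citet{bousquet} and established for SGD by \citet{hardt}. We take from the latter the one-step growth estimate, the way it is unrolled for step sizes $c/t$, and the idea that boundedness of $f$ should pay for early visits to the differing example. They implement that idea by conditioning on the two runs agreeing at a time $t_0$ and then optimizing $t_0$ (Lemma~3.11 and Theorem~3.12 of the arXiv version). \citet{zhang} refine the analysis of the first visit and study the tightness of the resulting bounds.

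The only earlier proof of the GR bound that we know is that of \citet{lawrence}. It is the source of the observation that rollback cancels the update made at a visit to $d'$. It adapts the conditional recurrence of Hardt et al., derives a second conditional recurrence for the rolled-back distance from a modified expansiveness lemma, and compares majorants of the two. It then refers to Hardt et al.\ for the burn-in lemma, the solution of the recurrence, and the optimization. In our proof, the path length replaces both recurrences and their comparison, and the termwise cap replaces the burn-in and the optimization. This also removes two delicate points. Under a random permutation, if $d'$ is absent from the first $t_0<n$ draws, it comes next with probability $1/(n-t_0)$ rather than $1/n$. Moreover, the optimal $t_0$ need not be an integer in $\{1,\dots,n\}$, the range in which the burn-in lemma is applied.

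Fixing the schedule first and averaging last is a known technique. \citet{feldman} and \citet{lei} use it for convex losses. The work closest to ours in method is that of \citet{nikolakakis}, who use it for general batch schedules and obtain a generalization bound of order $T^{q}/n$ for non-convex losses that need not be bounded. Averaging Lemma~\ref{lem:path} directly gives the same order. What we add is the cap on each term, which lowers the exponent to $q/(q+1)$ with the constant in \eqref{eq:lambda}, and the use of path length to absorb the rollback.

Other estimators of influence include influence functions \citep{koh} and the trajectory-based methods of \citet{hara} and \citet{pruthi}. Hara et al.\ also compare against a run that skips the removed example, but their estimator propagates the updates through Hessians.

\section{Conclusion}

The error bound for gradient rollback follows from one deterministic recurrence, linearity of expectation, and one integral. The same argument proves the accompanying stability bound and applies to any schedule whose individual draws are uniform.

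\appendix
\section{Proofs}

\subsection{The Approximation Error}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $\x_t=(\w_t-\w_{t-1})-(\w'_t-\w'_{t-1})$ be the steps of the path $\w_t-\w'_t$, and let $V_t=\sum_{s\le t}\norm{\x_s}$ be its length. Then $V_0=0$ and $\norm{\w_t-\w'_t}\le V_t$.

When $I_t=1$, the second run stands still, so $\x_t=\w_t-\w_{t-1}$. Hence $\g=\sum_t I_tP\x_t$. Setting coordinates to zero does not increase a norm, so
\[
\norm{\w_T-\g-\w'_T}=\Big\lVert\sum_{t=1}^T(\x_t-I_tP\x_t)\Big\rVert\le V_T .
\]
If $I_t=1$, the gradient bound gives $\norm{\x_t}\le cL/t$. If $I_t=0$, smoothness gives $\norm{\x_t}\le\alpha_t\beta\norm{\w_{t-1}-\w'_{t-1}}\le(q/t)V_{t-1}$. In both cases,
\begin{equation}\label{eq:rec}
V_t\le\Big(1+\frac qt\Big)V_{t-1}+I_t\,\frac{cL}{t}.
\end{equation}
Unrolling, and using $\prod_{s=t+1}^T(1+q/s)\le\exp\big(q\sum_{s=t+1}^T1/s\big)\le(T/t)^q$, we get
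\[
V_T\le\sum_{t=1}^T I_t\,\frac{cL}{t}\Big(\frac Tt\Big)^q. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tau=(cL^2T^q)^{1/(q+1)}$, so that $\Lam=(1+1/q)\,\tau/(n-1)$. Since $f$ is $[0,1]$-valued and $L$-Lipschitz, Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:cap}
\big|f(\w_T-\g;d)-f(\w'_T;d)\big|
\le\min\Big\{1,\ \sum_{t=1}^T I_t\Big(\frac\tau t\Big)^{q+1}\Big\}
\le\sum_{t=1}^T I_t\min\Big\{1,\Big(\frac\tau t\Big)^{q+1}\Big\}.
\end{equation}
For the last inequality, either some term with $I_t=1$ is capped, and the right side is at least one, or none is, and the two sums agree.

Take expectations using $\EX I_t=1/n$. The minimum on the right is non-increasing in $t$, so its sum is at most its integral:
\[
\EX\big|f(\w_T-\g;d)-f(\w'_T;d)\big|
\le\frac1n\int_0^\infty\min\Big\{1,\Big(\frac\tau u\Big)^{q+1}\Big\}\,du
=\frac1n\Big(\tau+\frac\tau q\Big)
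=\frac{n-1}{n}\,\Lam .
\]
This is strictly less than $\Lam$ because $\Lam>0$.
\end{proof}

\subsection{The Gain from Rolling Back}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
With $\x_t$ and $V_t$ as above, let
\[
U_t=\sum_{s\le t}\Big((1-I_s)\norm{\x_s}+I_s\,\frac{cL}{s}\Big).
\]
The two bounds on $\norm{\x_t}$ show that $U_t\ge V_t$ and hence that $U_t$ also satisfies \eqref{eq:rec}. Therefore $U_T\le\sum_t I_t(cL/t)(T/t)^q$. For $P=\mathrm{Id}$,
\[
\norm{\w_T-\g-\w'_T}=\Big\lVert\sum_{t=1}^T(1-I_t)\x_t\Big\rVert
\le U_T-\sum_{t=1}^T I_t\,\frac{cL}{t}
\le\sum_{t=1}^T I_t\,\frac{cL}{t}\Big[\Big(\frac Tt\Big)^q-1\Big].
\]
Multiply by $L$, cap each of these non-negative terms as in \eqref{eq:cap}, and take expectations.
\end{proof}

\end{document}
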